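\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{The Functional Density Power Divergence Class on Log-Concave Densities: A Sharp Improvement of H\"older's Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ray, Pal, Kar and Basu showed that a function $\varphi$ generates a functional density power divergence with tuning parameter $\alpha>0$ exactly when it is a strictly increasing convex function of $\log x$. Their necessity proof uses unbounded densities, whereas many standard models are log-concave. We determine how far the class grows when the divergence property is required only on the log-concave densities of $\mathbb{R}^d$. For $\alpha\geq1$ it does not grow at all. For $0<\alpha<1$ it does, because H\"older's inequality can then be improved: for log-concave densities $f$ and $g$, the weighted geometric mean of $\int f^{1+\alpha}$ and $\int g^{1+\alpha}$ which bounds $\int f^\alpha g$ may be replaced by the power mean of order $-\zeta<0$ if and only if
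\[
\zeta\leq\min\left\{\frac{(1-\alpha^2)^d}{1-(1-\alpha^2)^d},\ \frac{\log(1+1/\alpha)}{d\log(1+\alpha)}\right\}.
\]
We characterize the generators which are valid on log-concave densities for every $\alpha>0$ and every $d$, with no regularity assumption. When $\alpha<1$ and the first term attains the minimum, as it does in all sufficiently high dimensions, they are exactly the strictly increasing convex functions of $-x^{-\zeta}$, with $\zeta$ equal to that term.
\end{abstract}

\section{Introduction}

The density power divergence (DPD) of~\cite{BHHJ} and its logarithmic version (LDPD), studied in~\cite{JHHB} and~\cite{FE}, are standard tools of robust inference. Both compare two densities $f$ and $g$ through the three integrals $\int f^{1+\alpha}$, $\int g^{1+\alpha}$ and $\int f^\alpha g$. Applying a common function $\varphi$ to these integrals gives the functional density power divergence (FDPD) of Ray, Pal, Kar and Basu~\cite{RPKB}. They proved that the result is a divergence on the Lebesgue densities if and only if $\varphi(e^x)$ is convex and strictly increasing. The same criterion has since been obtained for non-negative functions~\cite{Kob} and, for differentiable generators and generic hyperparameters, for the generalized alpha-beta divergences~\cite{RBGB1}. It is also the standing assumption of the optimality theory in~\cite{RBGB2}. In all of this work the logarithm is the boundary of the class, which reflects the sharpness of H\"older's inequality.

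The densities which force convexity in~\cite{RPKB} have a pole which barely leaves them in $L^{1+\alpha}$. For Fisher consistency, however, a divergence only has to separate the members of the model. The normal, exponential, logistic, Laplace and uniform models, among many others, consist of log-concave densities. We therefore ask how far beyond the logarithm one can go on the log-concave densities of $\mathbb{R}^d$.

The answer changes at $\alpha=1$. For $\alpha\geq1$ we show that the condition of~\cite{RPKB} remains necessary on this smaller domain. For $0<\alpha<1$, the range most used in practice, we prove that log-concave densities satisfy
\begin{equation}\label{main}
\int f^\alpha g\ \leq\ \left[\frac{\alpha}{1+\alpha}\Big(\int f^{1+\alpha}\Big)^{-\zeta}+\frac{1}{1+\alpha}\Big(\int g^{1+\alpha}\Big)^{-\zeta}\right]^{-1/\zeta}
\end{equation}
for some $\zeta>0$, and we find the largest such $\zeta$ in closed form for every $\alpha$ and $d$. H\"older's inequality is the limit $\zeta\downarrow0$. Two examples compete to determine the optimal exponent. One is a small perturbation of a density of the form $e^{-\kappa|x|}$. The other pairs that density with one which collapses onto its mode. The same analysis characterizes all generators which are valid on log-concave densities.

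Earlier refinements of H\"older's inequality, such as~\cite{Ald}, \cite{HSVZ} and~\cite{LL}, add a remainder which measures a distance between the two functions. Inequality~(\ref{main}) involves only the three original integrals, and it is false for general densities. The closest results that we know concern a single log-concave density. They are the sharp comparisons between R\'enyi entropies which follow from the theorem of Fradelizi, Madiman and Wang~\cite[Theorem~2.9]{FMW}, in the line of~\cite{Bor} and~\cite{BM}. The constants $(1-\alpha^2)^{-d}$ and $(1+\alpha)^d$ in our exponent are the constants of two such comparisons. Our main task is to show that no pair of densities does worse than the two limiting examples.

\section{The FDPD and H\"older's Inequality}

Fix $\alpha>0$ and an integer $d\geq1$, and write
\[
p:=1+\alpha,\qquad k:=1/\alpha,\qquad \lambda:=\alpha/p,
\]
so that $kp=k+1=1/\lambda$. Densities are probability densities with respect to Lebesgue measure on $\mathbb{R}^d$, and two densities which agree almost everywhere are identified. For densities $f,g\in L^p$ we always put
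\[
a:=\int f^{p},\qquad b:=\int g^{p},\qquad c:=\int f^\alpha g .
\]
Replacing $f$ and $g$ by $\rho^df(\rho\,\cdot)$ and $\rho^dg(\rho\,\cdot)$ multiplies each of $a,b,c$ by $\rho^{d\alpha}$. We call this operation a dilation.

For $\varphi:[0,\infty)\to[-\infty,\infty]$, the FDPD of~\cite{RPKB} is
\begin{equation}\label{fdpd}
\mathrm{FDPD}_{\varphi,\alpha}(g,f):=\varphi(a)-(1+k)\varphi(c)+k\varphi(b)
=\frac1\lambda\Big[\lambda\varphi(a)+(1-\lambda)\varphi(b)-\varphi(c)\Big].
\end{equation}
The choices $\varphi(x)=x$ and $\varphi(x)=\log x$ give the DPD and the LDPD, and positive powers of $x$ give the family of~\cite{JHHB}. We call $\varphi$ \emph{valid} on a set of densities if, on that set, (\ref{fdpd}) is well defined, takes values in $[0,\infty]$, and vanishes exactly when $f=g$. The logarithm is valid on all densities in $L^p$ because of H\"older's inequality
\begin{equation}\label{holder}
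c\leq a^\lambda b^{1-\lambda},
\end{equation}
in which equality holds only for $f=g$.

\section{The FDPD on Log-Concave Densities}

Let $\mathcal{C}_d$ be the set of log-concave densities on $\mathbb{R}^d$. It is closed under dilations. Its members are bounded, and all their positive powers are integrable. For $\zeta>0$ let
\[
\varphi_\zeta(x):=\frac{1-x^{-\zeta}}{\zeta},\qquad
M_\zeta(a,b):=\big(\lambda a^{-\zeta}+(1-\lambda)b^{-\zeta}\big)^{-1/\zeta}.
\]
Put also $\varphi_0:=\log$, $M_0(a,b):=a^\lambda b^{1-\lambda}$ and $\varphi_\zeta(0):=-\infty$. Then
$\varphi_\zeta(M_\zeta(a,b))=\lambda\varphi_\zeta(a)+(1-\lambda)\varphi_\zeta(b)$, and for $a\neq b$ the mean $M_\zeta(a,b)$ is strictly decreasing in $\zeta$.

\begin{definition}
For $\zeta\geq0$, let $\mathcal{G}_\zeta$ be the set of strictly increasing functions $\varphi:[0,\infty)\to[-\infty,\infty)$ for which $\varphi\circ\varphi_\zeta^{-1}$ is convex on the interval $\varphi_\zeta((0,\infty))$.
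\end{definition}

These classes grow strictly with $\zeta$, and $\mathcal{G}_0$ is the class of~\cite{RPKB}. Monotonicity and convexity give the implication
\begin{equation}\label{transfer}
\varphi\in\mathcal{G}_\zeta\ \text{ and }\ c<M_\zeta(a,b)\quad\Longrightarrow\quad \mathrm{FDPD}_{\varphi,\alpha}(g,f)>0 .
\end{equation}

\begin{remark}
Smoothness, boundedness, symmetry and unimodality together do not make any $\varphi_\zeta$ with $\zeta>0$ valid. Let $f$ and $f_R$ be the $N(0,I)$ and $N(0,R^2I)$ densities, and let $g=(f+f_R)/2$. As $R\to\infty$ we have $f_R\to0$ in $L^p$. Hence $b\to2^{-p}a$ and $c\to a/2=M_0(a,2^{-p}a)>M_\zeta(a,2^{-p}a)$.
\end{remark}

For the rest of this section suppose that $0<\alpha<1$. Our results involve the constants
\begin{equation}\label{constants}
\zeta_1:=\frac{1}{(1-\alpha^2)^{-d}-1},\qquad
\zeta_2:=\frac{\log(1+k)}{d\log p},\qquad
\zeta_*:=\min\{\zeta_1,\zeta_2\},
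\end{equation}
and the following family of examples. Let $f_*(x):=e^{-\kappa|x|}$, where $\kappa>0$ is chosen to make $f_*$ a density. Then $\int f_*^m=m^{-d}$ for all $m>0$. For $0\leq s<1$ and $m>0$ define
\[
I_m(s):=\int(f_*^\alpha-s)_+^m=\int_0^\infty(e^{-\alpha r}-s)_+^m\,\frac{r^{d-1}}{(d-1)!}\,dr,
\qquad g_s:=\frac{(f_*^\alpha-s)_+^k}{I_k(s)} .
\]
Since $u\mapsto\log(e^u-s)$ is increasing and concave where it is defined, $g_s\in\mathcal{C}_d$. The three integrals of the pair $(f,g)=(f_*,g_s)$ are
\begin{equation}\label{triple}
a_*:=p^{-d},\qquad b_*(s):=\frac{I_{k+1}(s)}{I_k(s)^p},\qquad c_*(s):=s+\frac{I_{k+1}(s)}{I_k(s)} .
\end{equation}
They are continuous on $[0,1)$, and $b_*(0)=c_*(0)=a_*$. On $(0,1)$ we have $I_m'=-mI_{m-1}$ for $m>1$, which gives
\begin{equation}\label{deriv}
c_*'=k\Big(\frac{I_{k+1}I_{k-1}}{I_k^2}-1\Big)>0,\qquad \frac{b_*'}{b_*}=\frac{p\,c_*'}{c_*-s}>0 .
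\end{equation}
The signs follow from the Cauchy--Schwarz inequality. As $s\uparrow1$ we have $c_*(s)\to1$, because $s<c_*(s)\leq1$. We also have $b_*(s)\to\infty$, because the support of $g_s$ shrinks to a point. Thus $b_*$ maps $(0,1)$ bijectively onto $(a_*,\infty)$.

\begin{remark}\label{regimes}
The inequality $\zeta_1\leq\zeta_2$ says that $\big((1-\alpha^2)^{-d}-1\big)/d\geq\log p/\log(1+k)$. The left side increases to infinity with $d$, so the inequality holds exactly from some dimension onwards. If $\alpha\geq(\sqrt5-1)/2$ it holds for all $d$. Indeed, the left side is then at least $\alpha$, and the right side is at most $\alpha$ since $p^{1-\alpha}\alpha^\alpha\leq(1-\alpha)p+\alpha^2=1$. Both regimes occur for $\alpha=1/2$. There $\zeta_*=\zeta_2=\log3/\log(3/2)<3=\zeta_1$ when $d=1$, while $\zeta_*=\zeta_1=3^d/(4^d-3^d)$ when $d\geq2$.
\end{remark}

\section{Characterization of the FDPD family on $\mathcal{C}_d$}

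We begin with the inequality which provides the new divergences. It requires log-concavity only of the density with the smaller $L^p$ norm.

\begin{proposition}\label{suff}
Let $0<\alpha<1$, and let $f\neq g$ be densities in $L^p(\mathbb{R}^d)$.
\begin{itemize}
\item[(a)] If $g\in\mathcal{C}_d$ and $b\leq a$, then $c<M_{\zeta_1}(a,b)$.
\item[(b)] If $f\in\mathcal{C}_d$ and $a<b$, define $t>0$ and $s\in(0,1)$ by $a=ta_*$ and $b=tb_*(s)$. Then
\[
c\leq t\,c_*(s)<M_{\zeta_*}(a,b).
\]
\end{itemize}
In particular, $c<M_{\zeta_*}(a,b)$ for all distinct $f,g\in\mathcal{C}_d$, and every $\varphi\in\mathcal{G}_{\zeta_*}$ is valid on $\mathcal{C}_d$.
\end{proposition}

\begin{proof}
(a) The case $a=b$ follows from~(\ref{holder}), so let $a>b$. We keep $g$ fixed and construct the densities which maximize $c$ for a given value of $a$. For $t\in[0,1]$ define $h_t\geq0$ pointwise by
\[
(1-t)h_t+t\,h_t^{1-\alpha}=g .
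\]
The map $u\mapsto\log\big((1-t)e^u+te^{(1-\alpha)u}\big)$ is an increasing convex bijection of $\mathbb{R}$. Its inverse is increasing and concave, so $h_t$ is log-concave. Moreover $h_t\leq\max\{g,g^{1/(1-\alpha)}\}$, which is bounded and integrable. Hence $f_t:=h_t/\int h_t$ belongs to $\mathcal{C}_d$, and
\begin{equation}\label{split}
g=P_tf_t+Q_tf_t^{1-\alpha},\qquad\text{where }\ P_t:=(1-t)\int h_t,\quad Q_t:=t\Big(\int h_t\Big)^{1-\alpha}.
\end{equation}
Put $a_t:=\int f_t^p$ and $c_t:=\int f_t^\alpha g=P_ta_t+Q_t$. By dominated convergence these quantities are continuous in $t$. Note that $a_0=c_0=b$ and $P_1=0$.

Integrating~(\ref{split}) and applying~(\ref{fmw}) of Lemma~\ref{compare} in the Appendix to $f_t$, we get
\[
a_t\leq P_ta_t+(1-\alpha^2)^{-d}Q_t=c_t+Q_t/\zeta_1 .
\]
Suppose that $a_t>b$. Then $c_t<a_t$ by~(\ref{holder}), and strict convexity of $x\mapsto x^{-\zeta_1}$ gives
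\begin{equation}\label{slope}
\frac{P_ta_t}{c_t}=1-\frac{Q_t}{c_t}\leq1-\zeta_1\Big(\frac{a_t}{c_t}-1\Big)<\Big(\frac{c_t}{a_t}\Big)^{\zeta_1}.
\end{equation}

Next, Young's inequality gives $f^\alpha f_t\leq\lambda f^p+(1-\lambda)f_t^p$ and $f^\alpha f_t^{1-\alpha}\leq\alpha f+(1-\alpha)f_t$. By~(\ref{split}), every density $f\in L^p$ therefore satisfies $c\leq c_t+\lambda P_t(a-a_t)$. In other words,
\[
c\leq U(a),\qquad\text{where }\ U(x):=\min_{0\leq t\leq1}\big\{c_t+\lambda P_t(x-a_t)\big\},\quad x\in\mathbb{R}.
\]
The function $U$ is Lipschitz and non-decreasing. Taking $f=f_t$ shows that $U(a_t)=c_t$, and in particular that $U(b)=b$.

Let $x>b$ be a point where $U$ is differentiable. If $x\leq a_1$, then $x=a_t$ for some $t$. The line indexed by this $t$ touches $U$ from above at $x$, so $U'(x)=\lambda P_t$ and~(\ref{slope}) applies. If $x>a_1$, then $U'(x)=0$, because $P_1=0$ makes $U$ constant on $[a_1,\infty)$. In both cases
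\[
U'(x)<\lambda\big(U(x)/x\big)^{1+\zeta_1}.
\]
Thus the locally Lipschitz function $\varphi_{\zeta_1}(U(x))-\lambda\varphi_{\zeta_1}(x)$ is strictly decreasing on $[b,\infty)$. Comparing its values at $b$ and $a$ gives $c\leq U(a)<M_{\zeta_1}(a,b)$.

(b) After a dilation we may assume that $t=1$. H\"older's inequality and~(\ref{trunc}) of Lemma~\ref{compare} yield
\[
c\leq s+\int(f^\alpha-s)_+\,g\leq s+b^{1/p}\Big(\int(f^\alpha-s)_+^{k+1}\Big)^{\lambda}\leq s+b_*(s)^{1/p}I_{k+1}(s)^\lambda=c_*(s).
\]
For the second inequality write $\zeta=\zeta_*$, and consider
\[
F(s):=b_*(s)^\zeta\big(p\,c_*(s)^{-\zeta}-\alpha a_*^{-\zeta}\big),\qquad 0\leq s<1 .
\]
This function is continuous, $F(0)=1$, and by~(\ref{deriv})
\[
F'=\alpha\zeta\,b_*^{\zeta-1}\,b_*'\,c_*^{-\zeta}\left[1+\frac{ks}{c_*}-\Big(\frac{c_*}{a_*}\Big)^{\zeta}\right].
\]
Proposition~\ref{key} in the Appendix shows that the bracket is positive on $(0,1)$. Hence $F(s)>1$, which is equivalent to $c_*(s)<M_\zeta(a_*,b_*(s))$.

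The last assertion of the proposition follows from $M_{\zeta_1}\leq M_{\zeta_*}$ and~(\ref{transfer}).
\end{proof}

We turn to necessity, where nothing is assumed about the regularity of $\varphi$. For $\alpha\geq1$ we set $\zeta_1:=0$.

\begin{proposition}\label{nec}
Let $\alpha>0$. For every $\zeta>\zeta_1$ there are $f,g\in\mathcal{C}_d$ with $c>M_\zeta(a,b)$. Moreover, every $\varphi:[0,\infty)\to[-\infty,\infty]$ which is valid on $\mathcal{C}_d$ belongs to $\mathcal{G}_{\zeta_1}$.
\end{proposition}

\begin{proof}
Fix $\zeta>\zeta_1$, and let $f$ be the density proportional to $\exp(-\sqrt{\delta+|x|^2})$, where $\delta>0$. If $\alpha\geq1$, then $\int f^{1-\alpha}=\infty$. If $\alpha<1$, then $a\int f^{1-\alpha}\to(1-\alpha^2)^{-d}=1+1/\zeta_1$ as $\delta\downarrow0$, by dominated convergence. In either case we may fix $\delta$ so that $a\int f^{1-\alpha}>1+1/\zeta$.

Let $E$ denote expectation under the density $f^p/a$, and put $Z:=af^{-\alpha}$. Then $EZ=1$ and
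\[
E(1-Z)^2=a\int f^{1-\alpha}-1>1/\zeta .
\]
Choose a smooth compactly supported $\eta:\mathbb{R}^d\to[0,1]$ such that $m:=E[\eta(1-Z)^2]>1/\zeta$. Put $w:=\eta(1-Z)$ and $v:=Ew^2-(Ew)^2$. Then
\begin{equation}\label{moments}
Ew-\int fw=E[(1-Z)w]=m,\qquad v\leq Ew^2\leq m<\zeta m^2 .
\end{equation}
Let $g:=fe^{\varepsilon w}/\int fe^{\varepsilon w}$. The Hessian of $-\log f$ is positive definite everywhere, and $w$ is smooth with compact support. So $g\in\mathcal{C}_d$ when $|\varepsilon|$ is small. With $\Lambda(\varepsilon):=\log Ee^{\varepsilon w}$ and $y:=\log(b/a)$, Taylor expansion gives
\begin{align*}
y&=\Lambda(p\varepsilon)-p\log\int fe^{\varepsilon w}=pm\varepsilon+O(\varepsilon^2),\\
\log\frac ca&=\frac yp+\Lambda(\varepsilon)-\frac{\Lambda(p\varepsilon)}p=\frac yp-\frac\alpha2\,v\varepsilon^2+O(|\varepsilon|^3),\\
\log\frac{M_\zeta(a,b)}a&=\frac yp-\frac\zeta2\lambda(1-\lambda)y^2+O(|y|^3)=\frac yp-\frac\alpha2\,\zeta m^2\varepsilon^2+O(|\varepsilon|^3).
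\end{align*}
By~(\ref{moments}), $c>M_\zeta(a,b)$ for all sufficiently small $\varepsilon\neq0$ of either sign. This proves the first assertion. Together with dilations, it also gives a number $y_0>0$ with the following property: any $a,b>0$ with $0<|\log(b/a)|<y_0$ arise from a pair in $\mathcal{C}_d$ for which $c>M_\zeta(a,b)$.

Now let $\varphi$ be valid on $\mathcal{C}_d$. Uniform densities on cubes attain every value $a>0$. Since~(\ref{fdpd}) is well defined at $g=f$, the function $\varphi$ is finite on $(0,\infty)$. If $f$ is uniform on a cube and $g\neq f$ is a translate of $f$, then $b=a$, while $c$ can be any number in $[0,a)$. Positivity of~(\ref{fdpd}) shows that $\varphi$ is strictly increasing on $[0,\infty)$. The pairs constructed above now yield
\begin{equation}\label{local}
\varphi(M_\zeta(a,b))\leq\lambda\varphi(a)+(1-\lambda)\varphi(b)
\end{equation}
whenever $|\log(b/a)|<y_0$.

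We use~\cite[Proposition~3]{RPKB}, which states that a locally bounded function $\chi$ on an open interval is convex if, for one fixed $\lambda\in(0,1)$, it satisfies $\chi(\lambda x+(1-\lambda)x')\leq\lambda\chi(x)+(1-\lambda)\chi(x')$ for all $x,x'$. By~(\ref{local}), this applies to the monotone function $\varphi\circ\varphi_\zeta^{-1}$ in a neighbourhood of each point. That function is therefore locally convex, and hence convex. Consequently $\varphi$ is continuous on $(0,\infty)$, and~(\ref{local}) holds for all $a,b>0$. Letting $\zeta\downarrow\zeta_1$ in~(\ref{local}) and using the cited result once more, we obtain $\varphi\in\mathcal{G}_{\zeta_1}$.
\end{proof}

The two propositions combine to give the characterization.

\begin{proposition}\label{char}
Let $d\geq1$ and $\varphi:[0,\infty)\to[-\infty,\infty]$.
\begin{itemize}
\item[(i)] If $\alpha\geq1$, then $\varphi$ is valid on $\mathcal{C}_d$ if and only if $\varphi\in\mathcal{G}_0$.
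\item[(ii)] If $0<\alpha<1$, then $\varphi$ is valid on $\mathcal{C}_d$ if and only if $\varphi\in\mathcal{G}_{\zeta_1}$ and
\begin{equation}\label{extra}
\varphi\big(tc_*(s)\big)<\lambda\varphi(ta_*)+(1-\lambda)\varphi\big(tb_*(s)\big)\qquad\text{for all }t>0,\ 0<s<1 .
\end{equation}
Condition~(\ref{extra}) is redundant, so that the valid generators are exactly the members of $\mathcal{G}_{\zeta_1}$, if and only if $\zeta_1\leq\zeta_2$.
\item[(iii)] If $0<\alpha<1$ and $\zeta>0$, the following are equivalent: inequality~(\ref{main}) holds for all $f,g\in\mathcal{C}_d$; the generator $\varphi_\zeta$ is valid on $\mathcal{C}_d$; and $\zeta\leq\zeta_*$.
\end{itemize}
\end{proposition}

\begin{proof}
In (i), sufficiency follows from~(\ref{holder}) and~(\ref{transfer}), as in~\cite{RPKB}. Necessity is Proposition~\ref{nec}.

In (iii), if $\zeta\leq\zeta_*$ then the other two statements follow from Proposition~\ref{suff}. Both fail as soon as some pair in $\mathcal{C}_d$ has $c>M_\zeta(a,b)$. For $\zeta>\zeta_1$, Proposition~\ref{nec} provides such a pair. For $\zeta>\zeta_2$ we take $(f_*,g_s)$ with $s$ close to $1$, since $c_*(s)\to1$ while
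\[
M_\zeta\big(a_*,b_*(s)\big)\longrightarrow(1+k)^{1/\zeta}p^{-d}<1 .
\]

In (ii), necessity follows from Proposition~\ref{nec} and from applying~(\ref{fdpd}) to the dilations of $(f_*,g_s)$. For sufficiency, take distinct $f,g\in\mathcal{C}_d$. If $b\leq a$, use Proposition~\ref{suff}(a) and~(\ref{transfer}). If $a<b$, use the bound $c\leq tc_*(s)$ of Proposition~\ref{suff}(b), the monotonicity of $\varphi$, and~(\ref{extra}). Finally, if $\zeta_1\leq\zeta_2$, then every member of $\mathcal{G}_{\zeta_1}=\mathcal{G}_{\zeta_*}$ is valid by Proposition~\ref{suff}. If $\zeta_1>\zeta_2$, then $\varphi_{\zeta_1}$ belongs to $\mathcal{G}_{\zeta_1}$ but is not valid, by (iii).
\end{proof}

\begin{remark}
For fixed $\alpha\in(0,1)$ we have $\zeta_*\sim(1-\alpha^2)^d$ as $d\to\infty$. The limiting argument which ends the proof of Proposition~\ref{nec} shows that $\bigcap_{\zeta>0}\mathcal{G}_\zeta=\mathcal{G}_0$. So for every $\alpha>0$, the class of~\cite{RPKB} consists precisely of the generators which are valid on log-concave densities in all dimensions at once.
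\end{remark}

\begin{remark}
Let $h_p(f):=-k\log\int f^p$ be the R\'enyi entropy of order $p$, and let $y:=\alpha\big(h_p(f)-h_p(g)\big)$. For $0<\alpha<1$ and $f,g\in\mathcal{C}_d$, inequality~(\ref{main}) with $\zeta=\zeta_*$ can be written as
\[
\mathrm{LDPD}_\alpha(g,f)\geq\frac{1}{\lambda\zeta_*}\log\Big(\lambda e^{(1-\lambda)\zeta_*y}+(1-\lambda)e^{-\lambda\zeta_*y}\Big),
\]
and $\zeta_*$ cannot be increased. Thus on $\mathcal{C}_d$ the LDPD controls the difference of the two R\'enyi entropies.
\end{remark}

\begin{remark}
For $0<\alpha<1$, every $\varphi\in\mathcal{G}_{\zeta_*}$ gives a Fisher consistent minimum divergence functional in every identifiable log-concave model on $\mathbb{R}^d$. The criterion to be minimized depends on $g$ only through $\int f^\alpha g$, so no smoothing of the data is needed. We make no claim about the robustness or efficiency of the new estimators. In particular, a contaminated density need not be log-concave.
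\end{remark}

Proposition~\ref{char} thus measures how much of the characterization in~\cite{RPKB} is due to densities which are not log-concave. For $\alpha\geq1$ none of it is. For $0<\alpha<1$, excluding these densities extends the power family of~\cite{JHHB} past the logarithm, exactly as far as the exponent $-\zeta_*$.

\section{Appendix}

Here we prove the two estimates used in Proposition~\ref{suff}. Throughout, $0<\alpha<1$. The first estimate compares a log-concave density with $f_*$. Its proof counts crossings of distribution functions, a classical device; see~\cite{KN}, and~\cite{MT} for a related application to R\'enyi entropies. Inequality~(\ref{fmw}) is not new. It follows from the log-concavity of $m\mapsto m^d\int f^m$ on $(0,\infty)$, proved in~\cite[Theorem~2.9]{FMW}.

\begin{lemma}\label{compare}
Every $f\in\mathcal{C}_d$ satisfies
\begin{equation}\label{fmw}
\int f^{1+\alpha}\int f^{1-\alpha}\leq(1-\alpha^2)^{-d}.
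\end{equation}
If in addition $\int f^p=p^{-d}$, then
\begin{equation}\label{trunc}
\int(f^\alpha-s)_+^{k+1}\leq I_{k+1}(s),\qquad0<s<1 .
\end{equation}
\end{lemma}

\begin{proof}
Since~(\ref{fmw}) is invariant under dilations, we may assume $\int f^p=p^{-d}$ in both parts. Let $V(t)$ and $V_*(t)$ be the volumes of $\{f>t\}$ and $\{f_*>t\}$. The equalities $\int f=\int f_*$ and $\int f^p=\int f_*^p$ show that
\begin{equation}\label{orth}
\int_0^\infty\ell(t^\alpha)\big(V(t)-V_*(t)\big)\,dt=0\qquad\text{for every affine function }\ell .
\end{equation}
By the Brunn--Minkowski inequality, $r\mapsto V(e^{-r})^{1/d}$ is concave on the interval where it is positive. The function $V_*(e^{-r})^{1/d}$ is a positive multiple of $r_+$, and so is convex. Hence $J:=\{t>0:V(t)>V_*(t)\}$ is an interval, which is bounded because $f$ is bounded.

If $J$ has empty interior, then $V=V_*$ almost everywhere by~(\ref{orth}), and both claims hold with equality. Otherwise let $t_1<t_2$ be the endpoints of $J$. We must have $t_1>0$, since otherwise $\ell(z)=t_2^\alpha-z$ would violate~(\ref{orth}). Let $h$ be either of the functions
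\[
h(z)=(1-\alpha)/z,\qquad h(z)=pz(1-s/z)_+^k .
\]
Both are convex on $(0,\infty)$; the second is a perspective of the convex function $p(1-x)_+^k$. Let $\ell$ be the affine function which agrees with $h$ at $t_1^\alpha$ and $t_2^\alpha$. Then $(h-\ell)(t^\alpha)\,(V-V_*)(t)\leq0$ for all $t>0$. By~(\ref{orth}),
\[
\int\Phi(f)=\int_0^\infty h(t^\alpha)V(t)\,dt\leq\int_0^\infty h(t^\alpha)V_*(t)\,dt=\int\Phi(f_*),
\]
where $\Phi(y):=\int_0^yh(t^\alpha)\,dt$. The two choices of $h$ give $\Phi(y)=y^{1-\alpha}$ and $\Phi(y)=(y^\alpha-s)_+^{k+1}$, which proves both claims.
\end{proof}

The second estimate concerns the function $c_*$. It has to be accurate at both ends of $(0,1)$, as either end may determine $\zeta_*$. We prove it by induction on the dimension, and the next lemma supplies the induction step.

\begin{lemma}\label{step}
Let $\gamma>0$, $\gamma'\geq0$ and $0<\theta'<\theta$, and put $A:=\gamma\theta$. Suppose that
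\begin{equation}\label{match}
\gamma'\theta'=(1-\alpha^2)A-\alpha,\qquad \gamma\log(1+\theta)-\gamma'\log(1+\theta')=\log p .
\end{equation}
For $\tau\geq1$ define
\begin{align*}
T(\tau)&:=1+\frac{p(\tau-1)(\tau+\theta+A)}{\tau+\theta+pA},\\
H(\tau)&:=\gamma\log\Big(1+\frac\theta\tau\Big)+\log\frac{T(\tau)}{p\tau}-\gamma'\log\Big(1+\frac{\theta'}{T(\tau)}\Big).
\end{align*}
Then $H(\tau)>0$ for all $\tau>1$.
\end{lemma}

\begin{proof}
Put $\omega:=\theta+pA$, and introduce the monic quadratics
\[
q(\tau):=\tau(\tau+\theta+A)-\lambda(\tau+\theta),\qquad r(\tau):=q(\tau)+\theta'(\tau+\omega)/p .
\]
Then $T=pq/(\tau+\omega)$ and $1+\theta'/T=r/q$, so that
\[
H(\tau)=\gamma\log(\tau+\theta)-(1+\gamma)\log\tau-\log(\tau+\omega)+(1+\gamma')\log q(\tau)-\gamma'\log r(\tau).
\]
We first locate the roots of $q$ and $r$. Since
\[
q(-\omega)=\alpha A(1+\omega)>0,\quad q(-\theta)=-\theta A<0,\quad q(0)=-\lambda\theta<0,\quad q(1)=(1+\omega)/p>0,
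\]
the roots of $q$ satisfy $q_1\in(-\omega,-\theta)$ and $q_2\in(0,1)$. Next, $r(q_1)$ and $r(q_2)$ are positive, while $r(-\theta)=(\theta'-\theta)A<0$. So the roots of $r$ satisfy $r_1\in(q_1,-\theta)$ and $r_2\in(-\theta,q_2)$. Therefore $H(\tau)=\sum_im_i\log(\tau-t_i)$, with the nodes and weights
\[
\begin{array}{c|ccccccc}
t_i&-\omega&q_1&r_1&-\theta&r_2&0&q_2\\\hline
m_i&-1&1+\gamma'&-\gamma'&\gamma&-\gamma'&-1-\gamma&1+\gamma'
\end{array}
\]
The nodes are listed in increasing order, except that $r_2$ and $0$ may coincide or appear in the opposite order. The weights sum to zero. Using the sums of the roots of $q$ and $r$, and then the first equation in~(\ref{match}), we also find
\[
\sum_im_it_i=\omega-A-(\theta+A-\lambda)+\frac{\gamma'\theta'}p=\frac{\gamma'\theta'-(1-\alpha^2)A+\alpha}{p}=0 .
\]

Let $\Xi(t):=\sum_im_i(t-t_i)_+$. Expand $x\mapsto\log(\tau-x)$ about $q_2$ by Taylor's formula with integral remainder, and evaluate at each $t_i$. In the weighted sum the affine terms cancel, which leaves
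\[
H(\tau)=-\int_{-\omega}^{q_2}\frac{\Xi(t)}{(\tau-t)^2}\,dt,\qquad\tau\geq1 .
\]
The piecewise linear function $\Xi$ vanishes at $-\omega$ and at $q_2$. Its slope is $-1$ on $(-\omega,q_1)$, is $\gamma'$ on $(q_1,r_1)$, and is $0$ on $(r_1,-\theta)$. On $(-\theta,q_2)$ the slope decreases from $\gamma$ to $-1-\gamma'$. Thus $\Xi$ first decreases, is then non-decreasing, and finally decreases to zero. It follows that there is $t_0\in(-\omega,q_2)$ with $\Xi\leq0$ on $(-\omega,t_0)$ and $\Xi\geq0$ on $(t_0,q_2)$.

The second equation in~(\ref{match}) says that $H(1)=0$. For fixed $\tau>1$, the function $\rho(t):=(1-t)^2/(\tau-t)^2$ is strictly decreasing on $(-\infty,1)$. Since $\Xi$ is not identically zero,
\[
H(\tau)=H(\tau)-\rho(t_0)H(1)=\int_{-\omega}^{q_2}\frac{\Xi(t)\,\big(\rho(t_0)-\rho(t)\big)}{(1-t)^2}\,dt>0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{key}
For all $s\in(0,1)$,
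\[
\Big(\frac{c_*(s)}{a_*}\Big)^{\zeta_*}<1+\frac{ks}{c_*(s)} .
\]
\end{proposition}

\begin{proof}
For $j\geq1$ let $I_{m,j}$ and $C_j$ denote the functions $I_m$ and $c_*$ in dimension $j$. Put also $I_{m,0}(s):=(1-s)^m$ and $C_0:=s+I_{k+1,0}/I_{k,0}\equiv1$. Integration by parts in $r$ gives
\[
I_{m,j-1}=m\alpha\big(I_{m,j}+sI_{m-1,j}\big),\qquad m>1,\ j\geq1 .
\]
By~(\ref{deriv}), $I_{k-1,j}/I_{k,j}=(1+\alpha C_j')/(C_j-s)$. Taking $m=k+1$ and $m=k$ above, we obtain the recursion
\begin{equation}\label{rec}
C_{j-1}-s=\frac{pC_j}{1+sI_{k-1,j}/I_{k,j}}=\frac{p\,(C_j-s)}{1+\alpha sC_j'/C_j}.
\end{equation}

We now choose comparison functions. Let $A_j:=k\big((1-\alpha^2)^{-j}-1\big)$ for $j\geq0$, so that $A_{j-1}=(1-\alpha^2)A_j-\alpha$. The ratio $A_j/j$ is strictly increasing in $j\geq1$, and $A_1>\alpha>\log p$. The function $\theta/\log(1+\theta)$ increases strictly from $1$ to $\infty$ on $(0,\infty)$. Hence for $j\geq1$ there are unique $\gamma_j,\theta_j>0$ with
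\[
\gamma_j\theta_j=A_j,\qquad\gamma_j\log(1+\theta_j)=j\log p ,
\]
and $\theta_j$ is strictly increasing in $j$. Set $\gamma_0:=0$ and $\theta_0:=\theta_1/2$. For each $j\geq1$, the hypotheses of Lemma~\ref{step} hold with $(\gamma,\theta,\gamma',\theta')=(\gamma_j,\theta_j,\gamma_{j-1},\theta_{j-1})$. Define
\[
\Delta_j(s):=\log\big(p^jC_j(s)\big)-\gamma_j\log\Big(1+\frac{\theta_js}{C_j(s)}\Big).
\]
Then $\Delta_0\equiv0$. We claim that $\Delta_j<0$ on $(0,1)$ for every $j\geq1$.

Assume that $\Delta_{j-1}\leq0$ on $(0,1)$. Since $C_j(0)=p^{-j}$ and $C_j(1-)=1$, the function $\Delta_j$ tends to zero at both ends of $(0,1)$. If the claim failed for $j$, then $\Delta_j$ would attain a non-negative maximum at some $s\in(0,1)$. At this point put $\tau:=C_j/s>1$ and $u:=sC_j'/C_j$. Then
\[
0=s\Delta_j'(s)=u-\frac{A_j(1-u)}{\tau+\theta_j},\qquad\text{so that}\qquad u=\frac{A_j}{\tau+\theta_j+A_j}.
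\]
Substituting in~(\ref{rec}) gives $C_{j-1}(s)/s=T(\tau)$. By Lemma~\ref{step},
\[
\Delta_{j-1}(s)=\Delta_j(s)+H(\tau)>0 ,
\]
which is a contradiction. The claim follows by induction.

With $j=d$ and $\sigma:=s/c_*(s)\in(0,1)$, the claim reads $\log(c_*/a_*)<\gamma_d\log(1+\theta_d\sigma)$. If $\theta_d\geq k$, Bernoulli's inequality gives
\[
\gamma_d\log(1+\theta_d\sigma)\leq\frac{\gamma_d\theta_d}{k}\log(1+k\sigma)=\frac{\log(1+k\sigma)}{\zeta_1}.
\]
If $\theta_d<k$, the function $x\mapsto\log\big(1-\theta_d/k+(\theta_d/k)e^x\big)$ is convex and vanishes at $0$. Comparing its values at $\log(1+k\sigma)$ and $\log(1+k)$ gives
\[
\gamma_d\log(1+\theta_d\sigma)\leq\frac{\gamma_d\log(1+\theta_d)}{\log(1+k)}\log(1+k\sigma)=\frac{\log(1+k\sigma)}{\zeta_2}.
\]
In both cases $\zeta_*\log(c_*/a_*)<\log(1+k\sigma)$, as required.
\end{proof}

\end{document}
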